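Claude

*Autonomous unpublished manuscript*

ON THE PRICE OF RELAXING CONTROLLABILITY IN A NEWTON-LIKE METHOD FOR ALGEBRAIC RICCATI EQUATIONS

**Abstract.** Benner and Byers proved a convergence theorem for Newton's method with exact line search for controllable continuous algebraic Riccati equations, and Guo and Laub extended it to stabilizable equations. We show that the extension cannot preserve the speed of the method. Fix an equation with a stabilizing solution and a nonzero positive semidefinite quadratic coefficient. Consider stabilizing initial guesses with bounded sensitivity and residual norm at most $r$. For every uncontrollable equation, the worst-case number of steps needed to reach a small fixed residual is $\Theta(r)$. For every controllable equation it is $O(\sqrt r)$, and it is $\Theta(\log r)$ if the search interval is $[0,\tau]$ with $1\le\tau<2$. The linear lower bound holds for all step sizes in $[0,2]$ that keep the residual $O(r)$, at initial guesses from which Newton's method terminates in two steps. For $\tau<2$ we also determine, up to a logarithmic factor, the worst-case dependence on the smallest eigenvalue of the controllability Gramian.

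**Key words.** continuous algebraic Riccati equations, Newton's method, line search, controllability, stagnation, iteration complexity

**AMS subject classifications.** 15A24, 65H10, 65Y20, 93B05, 93B40

## 1. Introduction

We study the continuous algebraic Riccati equation (CARE)

$$\mathcal R(X)=XDX-XA-A^TX-C=0, \tag{1.1}$$

with real $n\times n$ coefficients, $C^T=C$, and $D=BB^T\ne0$. A matrix is stable if its eigenvalues have negative real parts, and a symmetric $X$ is stabilizing if $A-DX$ is stable. We assume throughout that (1.1) has a stabilizing solution $X_+$, and we put $A_+=A-DX_+$. The pair $(A,D)$ is then stabilizable. It is controllable exactly when the Gramian $Y$, defined by

$$A_+Y+YA_+^T+D=0,$$

is positive definite (see [9] for background). Let $\mu\ge0$ be the smallest eigenvalue of $Y$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

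The following method has a parameter $\tau\in[1,2]$.

ALGORITHM 1.1. Exact line search on $[0,\tau]$

1. *Take a stabilizing matrix $X_0$.*
2. *For $k=0,1,\dots$:*
   - *obtain $N_k$ from $(A-DX_k)^TN_k+N_k(A-DX_k)=\mathcal R(X_k)$;*
   - *let $t_k$ minimize $\|\mathcal R(X_k+tN_k)\|$ over $0\le t\le\tau$;*
   - *set $X_{k+1}=X_k+t_kN_k$.*

The case $\tau=2$ is the method of Benner and Byers [1]. Step sizes at most $1$ are used in large-scale solvers [2]. Replacing every $t_k$ by $1$ gives Newton's method [8].

THEOREM 1.2 (see [1], [6]). *Let $\tau=2$, and suppose that the step sizes $t_k$ are bounded away from zero. Then $X_k\to X_+$ quadratically.*

This was proved in [1] for controllable pairs. Guo and Laub [6] removed the controllability hypothesis, so that the theorem no longer distinguishes the two cases. We ask whether the same can be done for the number of steps taken before quadratic convergence sets in.

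To state the answer, define

$$G(s)=(sI-A_+)^{-1}B,\qquad W_X(s)=I+B^T(X-X_+)G(s).$$

For a stabilizing $X$, put

$$\gamma(X)=\sup_{\omega\in\mathbb R}\|W_X(i\omega)^{-1}\|_2\ge1.$$

We call $\gamma(X)$ the sensitivity of $X$. It is the peak of the usual sensitivity function of the feedback $B^T(X-X_+)$ applied to $(A_+,B)$. By (3.1) below, $\gamma(X)=1$ whenever $\mathcal R(X)\ge0$, and in particular after any full Newton step.

Fix $\Gamma\ge2$ and a tolerance $\epsilon>0$ with $\epsilon\sup_\omega\|G(i\omega)\|_2^2\le1/2$. Let $T_\tau(r)$ be the supremum of the number of steps that Algorithm 1.1 takes to reach $\|\mathcal R(X_k)\|\le\epsilon$. The supremum is over all choices of minimizers and all stabilizing $X_0$ with

$$\|\mathcal R(X_0)\|\le r,\qquad \gamma(X_0)\le\Gamma .$$

No lower threshold on the $t_k$ is assumed. For each fixed equation we prove the following estimates as $r\to\infty$ (Theorem 4.1).

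| $T_\tau(r)$ | $1\le\tau<2$ | $\tau=2$ |
|---|---|---|
| $(A,D)$ controllable | $\Theta(\log r)$ | $O(\sqrt r)$ |
| $(A,D)$ not controllable | $\Theta(r)$ | $\Theta(r)$ |

Thus controllability is necessary and sufficient for $T_\tau(r)=o(r)$. We do not claim that the entry $O(\sqrt r)$ is sharp.

For $\tau<2$, the two rows are joined by a bound of order $\mu^{-1}\log(1+\mu r)$, which is uniform over equations with bounded data (Theorem 3.4). A family of order four needs a multiple of $\min\{r,1/\mu\}$ steps (Theorem 4.2). The slowdown therefore persists for weakly controllable pairs.

Stagnation of the exact line search is familiar in practice, and the solver discussed in [12] counters it with full Newton steps. It is also classical that curved valleys slow down monotone methods [11], [5]. For general nonlinear equations, Polyak and Tremba [10] bound the number of damped Newton steps linearly in the initial residual. They assume a uniform bound on the inverse derivative, which is not available here. Lower bounds for classes of general nonlinear systems are studied in [14]. We know of no earlier result that ties the number of steps for the CARE to controllability.

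## 2. Bounding the number of steps from below

Replacing $X$ by $X-X_+$ changes $(A,C)$ into $(A_+,0)$ and leaves the residuals and step sizes unchanged. Except in Remark 2.2, we therefore assume that

$$X_+=0,\qquad C=0,\qquad A=A_+\ \text{is stable}.$$

For a stabilizing $X$, write $A_X=A-DX$, $R=\mathcal R(X)$, and $\rho=\|R\|$. Let $N$ solve $A_X^TN+NA_X=R$, and put $V=NDN$ and $v=\|V\|$. A subscript $k$ refers to the iterate $X_k$.

LEMMA 2.1 (see [1], [6]). *If $X$ is stabilizing and $0\le t\le2$, then $X+tN$ is stabilizing, and*

$$\mathcal R(X+tN)=(1-t)R+t^2V. \tag{2.1}$$

Our first result shows that every uncontrollable CARE contains a copy of Rosenbrock's valley. A related parabola, consisting of nonstabilizing solutions of one particular equation, appears in [6, Remark 2.2].

THEOREM 2.2. *Suppose that $(A,D)$ is not controllable. There are constants $c_1,c_2>0$, depending only on the equation, such that for every $r>0$ some stabilizing $X_0$ has the following properties.*

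(a) *$\|\mathcal R(X_0)\|=r$, $\gamma(X_0)=1$, and $A-DX_0$ has the same eigenvalues as $A_+$.*

(b) *Newton's method started at $X_0$ gives $X_2=X_+$.*

(c) *Let $X_{k+1}=X_k+t_kN_k$ with arbitrary $t_k\in[0,2]$. If $\rho_k\le\Lambda r$ for $0\le k\le K$ and $\rho_K\le c_1r$, then $K\ge c_2r/\Lambda$.*

*Proof.* After an orthogonal change of basis,

$$A=\begin{pmatrix}A_1&A_3\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},$$

where $A_1$ and $A_2$ are stable and nonempty, and $B_1\ne0$. Choose $E_3$ with $B_1^TE_3\ne0$, and let $F_2\neq0$ solve $A_2^TF_2+F_2A_2=E_3^TB_1B_1^TE_3$. Put

$$E=\begin{pmatrix}0&E_3\\E_3^T&0\end{pmatrix},\quad F=\begin{pmatrix}0&0\\0&F_2\end{pmatrix},\quad J=-(A^TE+EA),\quad L=A^TF+FA.$$

Then $DF=0$ and $EDE=L$, so

$$\mathcal R(xE+yF)=xJ+uL,\qquad u=x^2-y. \tag{2.2}$$

The matrices $E,F$ are linearly independent and $A$ is stable. Hence $J,L$ are linearly independent, and $\|xJ+uL\|\ge\kappa\max\{|x|,|u|\}$ for some $\kappa>0$.

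For $X=xE+yF$, the matrix $A_X$ is block triangular with diagonal blocks $A_1,A_2$. Also $B^TXG=0$, so $\gamma(X)=1$. By (2.2), the derivative of $\mathcal R$ at $X$ maps $\operatorname{span}\{E,F\}$ onto $\operatorname{span}\{J,L\}$. The iterates therefore stay in $\operatorname{span}\{E,F\}$, and

$$x_{k+1}=(1-t_k)x_k,\qquad u_{k+1}=(1-t_k)u_k+t_k^2x_k^2. \tag{2.3}$$

Start at $x_0=b=r/\|J\|$, $u_0=0$. Then (a) holds. Full steps give $(x_1,u_1)=(0,b^2)$ and $(x_2,u_2)=(0,0)$, which proves (b).

For (c), take $c_1=\kappa/(2\|J\|)$, so that $|x_K|\le b/2$. Let $\ell\le K$ be the first index with $x_\ell\le b/2$. For $k<\ell$ we have $t_k\le2(x_k-x_{k+1})/b$. Hence $\sum_{k<\ell-1}t_k\le1$ and $\sum_{k<\ell}t_k\le3$. Summing the second relation in (2.3) gives

$$\sum_{k<\ell}(x_k-x_{k+1})^2=u_\ell+\sum_{k<\ell}t_ku_k\le\frac{4\Lambda r}{\kappa}.$$

By the Cauchy–Schwarz inequality, the left side is at least $b^2/(4\ell)$. Thus (c) holds with $c_2=\kappa/(16\|J\|^2)$. □

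*Remark 2.1.* The proof works for any norm of the residual. With $\Lambda=1$ it covers exact and Armijo searches, as well as nonmonotone rules that compare with the largest of several earlier residuals [5]. To finish in a bounded number of steps, a rule must let the residual climb to order $r^2$, as Newton's method does.

The next lemma describes a single step of the exact line search. We call a step *short* if $t\le1/2$, and *long* otherwise.

LEMMA 2.3. *Let $R\ne0$, let $t$ be a step size chosen by Algorithm 1.1 at $X$, and let $\rho'=\|\mathcal R(X+tN)\|$. Then*

$$\rho'\le(1-t/2)\rho. \tag{2.4}$$

*A short step satisfies $tv\ge\rho/5$, and a long step satisfies $v\le8\rho$.*

*Proof.* Let $R(t)$ be the right side of (2.1), and let $f(t)=\|R(t)\|^2$. Since $f'(0)=-2\rho^2$, the minimizer satisfies $t>0$ and $f'(t)\le0$. Now $tR'(t)=2R(t)-(2-t)R$. Therefore

$$2\|R(t)\|^2\le(2-t)\operatorname{tr}(R(t)R),$$

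which gives (2.4).

At a short step $f'(t)=0$, that is,

$$(1-t)\rho^2=t(2-3t)\operatorname{tr}(RV)+2t^3v^2.$$

Hence $\rho^2/2\le2\rho\,tv+(tv)^2$, and this forces $tv\ge\rho/5$. At a long step, $v/4\le t^2v\le\rho'+|1-t|\rho\le2\rho$. □

It follows that the feedback $B^TX_k$ can move only at a limited rate, whatever the equation and the initial guess.

LEMMA 2.4. *The iterates of Algorithm 1.1 satisfy*

$$\|B^T(X_K-X_0)\|^2\le3\sqrt n\,K\rho_0 .$$

*Proof.* By (2.1),

$$\|B^T(X_{k+1}-X_k)\|^2=t_k^2\operatorname{tr}V_k=\operatorname{tr}(R_{k+1}-R_k+t_kR_k).$$

By (2.4), $t_k\rho_k\le2(\rho_k-\rho_{k+1})$. Consequently

$$\sum_{k<K}\|B^T(X_{k+1}-X_k)\|^2\le\sqrt n\,\bigl(\rho_K+\rho_0+2(\rho_0-\rho_K)\bigr)\le3\sqrt n\,\rho_0.$$

The Cauchy–Schwarz inequality completes the proof. □

*Remark 2.2.* The line search can steer itself into a valley from the customary initial guess $X_0=0$. For $b\ge100$, consider (1.1) with

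$$A=-\tfrac12I,\qquad D=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad C=\begin{pmatrix}1&b\\b&2b^2\end{pmatrix}>0.$$

With $p=(1,b)^T$,

$$\mathcal R(x\,pp^T+y\,e_2e_2^T)=(x^2+x-1)\,pp^T+(y-b^2)\,e_2e_2^T,$$

and the iterates keep this form. Newton's method finds $y=b^2$ in one step and applies the scalar Newton iteration to $x^2+x-1=0$. It therefore reaches $\rho_k\le10^{-2}$ in $O(\log\log b)$ steps.

For Algorithm 1.1, $N_0=C$, and the $(2,2)$ entry of $\mathcal R(tC)$ is $b^2(t^2+2t-2)$. The trial value $t=\sqrt3-1$ annihilates this entry and shows that $\rho_1\le b/2$. Hence $|t_0^2+2t_0-2|\le1/(2b)$, so $x_1=t_0\ge0.73$. If $\rho_K\le10^{-2}$, the $(1,1)$ entry of the residual gives $x_K\le0.63$. Thus $\|B^T(X_K-X_1)\|\ge b/10$. Lemma 2.4, applied from $X_1$, now yields $K>b/213$.

## 3. Bounding the number of steps from above

Let $M$ satisfy $\|A_+\|\le M$, $\|D\|\le M$, and $\|e^{\sigma A_+}\|\le Me^{-\sigma/M}$ for $\sigma\ge0$. We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on $n,M,\Gamma,\tau,\epsilon$. In particular, $c$ does not depend on $\mu$, and $\mu\lesssim1$.

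The symbol $\|\cdot\|_{L^2}$ denotes the $L^2$ norm over $\sigma\in(0,\infty)$. For any matrix $Z$ with $n$ columns,

$$\|Z\|\lesssim\|Ze^{\sigma A}\|_{L^2}\lesssim\|Z\|,\qquad \|Ze^{\sigma A}B\|_{L^2}^2=\operatorname{tr}(ZYZ^T).$$

Let $X$ be stabilizing and $W=W_X$. Direct multiplication gives $(sI-A_X)^{-1}B=GW^{-1}$. On the imaginary axis it also gives the return difference identity (cf. [7])

$$W^*W=I+G^*RG. \tag{3.1}$$

Define

$$H(s)=B^TN(sI-A_X)^{-1}B=B^TNGW^{-1}.$$

For $s=i\omega$, the Lyapunov equation reads $R=-(sI-A_X)^*N-N(sI-A_X)$. Multiply on the right by $GW^{-1}$ and on the left by its adjoint. By (3.1),

$$H+H^*=(W^{-1})^*W^{-1}-I. \tag{3.2}$$

This is the relation underlying Wilson's Newton method for spectral factorization [13].

LEMMA 3.1. *Let $X'=X+tN$ with $0\le t\le2$. For a real $\omega$ and a complex unit vector $z$, put $w=\|W_X(i\omega)z\|$. Then*

$$\|W_{X'}(i\omega)z\|\ge(1-t/2)w+\frac{t}{2w}. \tag{3.3}$$

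*Consequently $\gamma(X')\le\gamma(X)$ if $t\le1$, and $\gamma(X')^2\le1/(t(2-t))$ if $0<t<2$.*

*Proof.* We have $W_{X'}=(I+tH)W$. By (3.2),

$$\operatorname{Re}\,(Wz)^*W_{X'}z=(1-t/2)w^2+t/2,$$

which gives (3.3). The right side of (3.3) is at least $\sqrt{t(2-t)}$. It also equals $(1-t)w+t(w+1/w)/2$, which is at least $\min\{w,1\}$ when $t\le1$. □

Let $P=X+N$ be the full Newton iterate. It satisfies

$$A_X^TP+PA_X=-XDX,\qquad A_X^TP+PA=NDX,\qquad V=PDP-A^TP-PA. \tag{3.4}$$

The first identity shows that $P\ge0$. The third shows that $P\le\int_0^\infty e^{\sigma A^T}Ve^{\sigma A}\,d\sigma$. Thus

$$0\le\operatorname{tr}P\lesssim v. \tag{3.5}$$

Parts (a) and (b) below are quantitative counterparts of the boundedness lemmas in [1] and [6]. The different powers of $\rho$ in them account for the gap between the two cases.

LEMMA 3.2. *For every stabilizing $X$,*

(a) $\mu\|B^TX\|^2\le\operatorname{tr}(B^TXYXB)\lesssim1+\rho$;

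(b) $\|B^TX\|\lesssim\gamma(X)\rho$;

(c) $\|B^TP\|+\|B^TN\|\lesssim\gamma(X)^2\|B^TX\|$.

*In particular, if $\gamma(X)\lesssim1$, then $v\lesssim\rho^2$ and $\mu v\lesssim1+\rho$.*

*Proof.* The equation for $Y$ gives

$$\operatorname{tr}(RY)=\operatorname{tr}(B^TXYXB)+\operatorname{tr}(DX).$$

Since $A_X$ is stable, $\operatorname{tr}(DX)>\operatorname{tr}A$. This proves (a).

From $A_X^TX+XA=-R$ we obtain

$$B^TX=\int_0^\infty(e^{\sigma A_X}B)^TRe^{\sigma A}\,d\sigma.$$

The Laplace transform of $e^{\sigma A_X}B$ is $GW^{-1}$, so Plancherel's theorem gives $\|e^{\sigma A_X}B\|_{L^2}^2\le\gamma(X)^2\operatorname{tr}Y$. Part (b) follows by the Cauchy–Schwarz inequality.

For (c) we use the following fact [4, section 9]. A stable, strictly proper rational matrix function of McMillan degree at most $n$ has $H^\infty$ norm at most $2n$ times the norm of its Hankel operator.

The Hankel operator of $H$ is the compression of multiplication by $H$ from signals supported in $(-\infty,0)$ to signals supported in $(0,\infty)$. The same compression of $H^*$ is zero. By (3.2), the Hankel norm is therefore at most $\sup_\omega\|H+H^*\|_2\le\gamma(X)^2$. Hence $\|H\|_\infty\le2n\gamma(X)^2$.

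Let $h(\theta)=B^TNe^{\theta A_X}B$ be the impulse response of $H$. The second identity in (3.4) gives

$$B^TPe^{\sigma A}=-\int_0^\infty h(\theta)^TB^TXe^{(\sigma+\theta)A}\,d\theta.$$

Up to sign, the right side is the adjoint of convolution with $h$ on $L^2(0,\infty)$, applied to $B^TXe^{\sigma A}$. Thus

$$\|B^TPe^{\sigma A}\|_{L^2}\le2n\gamma(X)^2\|B^TXe^{\sigma A}\|_{L^2}.$$

This proves (c), since $N=P-X$. The last assertion follows from $v\le\operatorname{tr}V=\|B^TN\|^2$. □

If $\tau<2$, Lemma 3.1 keeps the sensitivity bounded along the iteration. If $\tau=2$, that control is lost, and we use $P$ as a potential instead. The monotonicity of $P$ is due to Kleinman [8] for full steps; for damped steps see [3, section 6.1]. What we need is a lower bound for its decrease that does not involve $\gamma$.

LEMMA 3.3. *Let $X'=X+tN$ be a step of Algorithm 1.1 with $\rho>0$, and let $P'$ be the full Newton iterate from $X'$. Then $P'\le P$. If the step is short, then*

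$$\operatorname{tr}(P-P')\gtrsim\frac{\rho}{1+\rho},\qquad \operatorname{tr}\bigl(D(P-P')\bigr)\gtrsim\frac{\mu\rho}{1+\rho}.$$

*Proof.* Write $A'=A_{X'}$ and $\Phi(\sigma)=B^TNe^{\sigma A'}$. The first identity in (3.4) gives

$$A'^TP+PA'=-X'DX'-t(2-t)V.$$

Subtracting the equation for $P'$, we find

$$P-P'=t(2-t)\int_0^\infty\Phi(\sigma)^T\Phi(\sigma)\,d\sigma\ge0. \tag{3.6}$$

Put $\nu=\|B^TN\|$. At a short step, Lemma 2.3 gives $t(2-t)\nu^2\ge tv\ge\rho/5$. It therefore suffices to prove

$$\|\Phi B\|_{L^2}^2\gtrsim\frac{\mu\nu^2}{1+\rho},\qquad \|\Phi\|_{L^2}^2\gtrsim\frac{\nu^2}{1+\rho}. \tag{3.7}$$

The Laplace transform of $\Phi B$ is $B^TNGW_{X'}^{-1}$. By (3.1) and (2.4), $\|W_{X'}(i\omega)\|_2^2\lesssim1+\rho$. Plancherel's theorem gives

$$\|\Phi B\|_{L^2}^2\gtrsim\frac{\operatorname{tr}(B^TNYNB)}{1+\rho},$$

which proves the first estimate in (3.7).

For the second, put $a=\|\Phi\|_{L^2}$ and $q=\|B^TP\|$, and let

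$$S=X-tP=(2-t)X-X'=(1-t)P-N.$$

Transposing the second identity in (3.4) and using $A'=A_X-tDN$, we get $A^TP+PA'=SDN$. Hence

$$P=-\int_0^\infty e^{\sigma A^T}SB\,\Phi(\sigma)\,d\sigma. \tag{3.8}$$

Lemma 3.2(a), applied to $X$ and to $X'$, shows that $\|B^TSe^{\sigma A}B\|_{L^2}\lesssim\sqrt{1+\rho}$. Also $\|SB\|\le q+\nu$. Applying the Cauchy–Schwarz inequality to (3.8), with and without a left factor $B^T$, gives

$$q\lesssim a\sqrt{1+\rho},\qquad \|P\|\lesssim(q+\nu)a.$$

The trace of the third identity in (3.4) now yields

$$\nu^2=q^2-2\operatorname{tr}(AP)\lesssim q^2+(q+\nu)a.$$

Therefore $\nu^2\lesssim q^2+a^2\lesssim(1+\rho)a^2$, as required. □

These lemmas give the upper bounds.

THEOREM 3.4. *Let $r\ge2$.*

(a) *If $1\le\tau<2$, then $T_\tau(r)\lesssim\mu^{-1}\log(1+\mu r)$, where the right side means $r$ when $\mu=0$.*

(b) *If $1\le\tau\le2$, then $T_\tau(r)\lesssim r$. If also $\mu>0$, then $T_\tau(r)\lesssim\mu^{-3/2}\sqrt r$.*

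*Proof.* We count the steps with $\rho_k>\epsilon$. For these, $1+\rho_k\lesssim\rho_k$.

(a) Lemma 3.1 gives $\gamma(X_k)^2\le\max\{\Gamma^2,1/(\tau(2-\tau))\}$ for all $k$. By Lemma 3.2, $v_k\lesssim\rho_k^2$ and $\mu v_k\lesssim\rho_k$. Lemma 2.3 then shows that $t_k\gtrsim\mu+1/\rho_k$ at a short step, and the same bound is trivial at a long step. By (2.4),

$$\rho_k-\rho_{k+1}\gtrsim1+\mu\rho_k.$$

Each step therefore reduces $\int_0^{\rho_k}(1+\mu y)^{-1}\,dy$ by at least a positive constant. This proves (a).

(b) A long step multiplies $\rho_k$ by at most $3/4$, so the number of long steps is $\lesssim\log r$.

Until the first long step occurs, Lemma 3.1 gives $\gamma(X_k)\le\Gamma$. As in (a), each of these initial steps has $\rho_k-\rho_{k+1}\gtrsim1$, so their number is $\lesssim r$.

Suppose that the first long step has index $\ell$. By (3.5) and Lemma 2.3, $\operatorname{tr}P_\ell\lesssim v_\ell\le8r$. By Lemma 3.3, the nonnegative numbers $\operatorname{tr}P_k$ never increase, and they fall by at least a positive constant at each short step. The number of short steps after $\ell$ is therefore $\lesssim r$. This proves the first bound.

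If $\mu>0$, Lemma 3.2(a) and (c) give

$$\operatorname{tr}(DP_0)\lesssim\|B^TP_0\|\lesssim\sqrt{r/\mu}.$$

By Lemma 3.3, the nonnegative numbers $\operatorname{tr}(DP_k)$ never increase, and they fall by an amount $\gtrsim\mu$ at each short step. The second bound follows. □

*Remark 3.1.* Once $\rho_k\le\epsilon$, identity (3.1) gives $\gamma(X_k)\le\sqrt2$. Comparison with the trial value $t=1$ then gives $\rho_{k+1}\le v_k\lesssim\rho_k^2$. For small $\epsilon$, the number $T_\tau(r)$ thus measures the phase that precedes quadratic convergence.

## 4. Characterizing controllability by the number of steps

We now combine the bounds for a fixed equation.

THEOREM 4.1. *Let $D\ge0$ be nonzero, and let (1.1) have a stabilizing solution. Fix $\tau\in[1,2]$, and fix $\Gamma$ and $\epsilon$ as in section 1. The following hold as $r\to\infty$.*

(a) *If $(A,D)$ is not controllable, then $T_\tau(r)=\Theta(r)$.*

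(b) *If $(A,D)$ is controllable, then $T_\tau(r)=O(\sqrt r)$. If in addition $\tau<2$, then $T_\tau(r)=\Theta(\log r)$.*

*Proof.* The upper bounds are contained in Theorem 3.4. The lower bound in (a) is Theorem 2.2 with $\Lambda=1$, for $r\ge\epsilon/c_1$.

It remains to prove the logarithmic lower bound. Let $Q>0$ solve $A^TQ+QA=-I$, and take $X_0=\lambda Q$ with $\lambda>0$. Then

$$R_0=\lambda^2QDQ+\lambda I>0,\qquad A_{X_0}^TX_0+X_0A_{X_0}=-R_0-X_0DX_0<0.$$

Hence $X_0$ is stabilizing, and $\gamma(X_0)=1$ by (3.1). For large $r$, we can take $\lambda$ proportional to $\sqrt r$ with $\rho_0\le r$.

Since $sB^TQG(s)\to B^TQB\ne0$ as $s\to\infty$, there are a real $\omega$ and a unit vector $z$ with $c=\|B^TQG(i\omega)z\|>0$. By (3.3),

$$\|W_{X_k}(i\omega)z\|\ge(1-\tau/2)^k(c\lambda-1).$$

When $\rho_k\le\epsilon$, the left side is at most $\sqrt{3/2}$ by (3.1). Therefore $k=\Omega(\log r)$. □

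Finally, we show that the factor $1/\mu$ in Theorem 3.4(a) cannot be improved. For $0<\eta\le1$, take

$$A=\begin{pmatrix}-1&1&0&0\\0&-1&0&0\\2\eta&0&-1&0\\0&0&0&-1\end{pmatrix},\qquad B=(e_2\ \ e_4),\qquad C=0. \tag{4.1}$$

Here $X_+=0$. A single $M$ serves for all $\eta$, because $A+I$ is nilpotent with bounded entries. Also $\|G(i\omega)\|_2^2\le6$, so any $\epsilon\le1/12$ is an admissible tolerance.

THEOREM 4.2. *Fix $\tau\in[1,2]$, $\Gamma\ge2$, and $\epsilon\le1/12$. The equations (4.1) are controllable and satisfy $\eta^2\lesssim\mu\lesssim\eta^2$. Whenever $\min\{r,1/\mu\}$ is sufficiently large,*

$$T_\tau(r)\gtrsim\min\{r,1/\mu\}.$$

*Proof.* The pair is controllable for $\eta=1$; let $Y_1>0$ be its Gramian. For general $\eta$ we have $Y=\Delta Y_1\Delta$ with $\Delta=\operatorname{diag}(1,1,\eta,1)$. This gives the estimates for $\mu$.

Let $0<\beta\le\eta^{-2}$ and $\lambda=\eta\beta$. For $\xi\in\mathbb R^4$, put $\zeta=\xi_3-\eta\xi_1$. Define the symmetric matrix $X_0$ by

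$$\xi^TX_0\xi=\lambda\xi_2^2+2\beta\xi_4\zeta-\tfrac12\beta^2\xi_3^2.$$

Then $B^TX_0\xi=(\lambda\xi_2,\ \beta\zeta)^T$, so $\|B^TX_0\|\ge\beta$. In the variable order $\xi_2,\xi_1,\xi_3,\xi_4$, the matrix $A-DX_0$ is triangular with diagonal $-1-\lambda,-1,-1,-1$. Thus $X_0$ is stabilizing. Moreover,

$$W_{X_0}(s)^{-1}=\begin{pmatrix}\dfrac{s+1}{s+1+\lambda}&0\\[2ex]\dfrac{\lambda(s-1)}{(s+1)^2(s+1+\lambda)}&1\end{pmatrix}.$$

Each entry has modulus at most $1$ on the imaginary axis, so $\gamma(X_0)\le\sqrt3$.

Along solutions of $\dot\xi=A\xi$,

$$\xi^TR_0\xi=\|B^TX_0\xi\|^2-\frac{d}{d\sigma}\,\xi^TX_0\xi,$$

and

$$\dot\zeta=-\zeta+2\eta\xi_1-\eta\xi_2,\qquad \frac{d}{d\sigma}\xi_3^2=-2\zeta^2+2\eta^2\xi_1^2.$$

The terms $\beta^2\zeta^2$ cancel, leaving

$$\xi^TR_0\xi=\lambda^2\xi_1^2+(\lambda^2+2\lambda)\xi_2^2+2\beta\xi_4(2\zeta-2\eta\xi_1+\eta\xi_2).$$

Since $\lambda\le\beta$ and $\lambda^2\le\beta$, we have $\rho_0\le c_0\beta$ for an absolute constant $c_0$. Choose $\beta=\min\{r/c_0,\eta^{-2}\}$, so that $\rho_0\le r$.

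Suppose that $\rho_K\le\epsilon$. Then $\gamma(X_K)\le\sqrt2$, and Lemma 3.2(b) gives $\|B^TX_K\|\lesssim1$. For large $\beta$, it follows that $\|B^T(X_K-X_0)\|\ge\beta/2$. By Lemma 2.4,

$$K\ge\frac{\beta}{24c_0}\gtrsim\min\{r,1/\mu\}.\qquad\square$$

*Remark 4.1.* For $\tau<2$ and large $\min\{r,1/\mu\}$, the family (4.1) attains the bound of Theorem 3.4(a) up to a constant when $\mu r\le1$. When $\mu r>1$, it does so up to a further factor $\log(1+\mu r)$.

## REFERENCES

[1] P. Benner and R. Byers, *An exact line search method for solving generalized continuous-time algebraic Riccati equations*, IEEE Trans. Automat. Control, 43 (1998), pp. 101–107.

[2] P. Benner, M. Heinkenschloss, J. Saak, and H. K. Weichelt, *An inexact low-rank Newton-ADI method for large-scale algebraic Riccati equations*, Appl. Numer. Math., 108 (2016), pp. 125–142.

[3] J. Bu, A. Mesbahi, and M. Mesbahi, *Policy gradient-based algorithms for continuous-time linear quadratic control*, arXiv:2006.09178, 2020.

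[4] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984), pp. 1115–1193.

[5] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

[6] C.-H. Guo and A. J. Laub, *On a Newton-like method for solving algebraic Riccati equations*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 694–698.

[7] R. E. Kalman, *When is a linear control system optimal?*, J. Basic Engrg., 86 (1964), pp. 51–60.

[8] D. L. Kleinman, *On an iterative technique for Riccati equation computations*, IEEE Trans. Automat. Control, 13 (1968), pp. 114–115.

[9] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Clarendon Press, Oxford, 1995.

[10] B. Polyak and A. Tremba, *Solving underdetermined nonlinear equations by Newton-like method*, arXiv:1703.07810, 2017.

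[11] H. H. Rosenbrock, *An automatic method for finding the greatest or least value of a function*, Comput. J., 3 (1960), pp. 175–184.

[12] V. Sima and P. Benner, *Numerical investigation of Newton's method for solving continuous-time algebraic Riccati equations*, in Proceedings of ICINCO 2014, SciTePress, 2014.

[13] G. Wilson, *Factorization of the covariance generating function of a pure moving average process*, SIAM J. Numer. Anal., 6 (1969), pp. 1–7.

[14] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.
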